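# Separating regular tree sets by the counts of their k-patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-count vector of a tree records how many times each pattern of $k$ levels occurs in it. Two tree sets are separable by counts if, for some $k$, no tree of the first has the same $k$-count vector as a tree of the second. We prove that this is decidable for regular sets of finite trees over a ranked alphabet, and more generally for sets accepted by tree automata with a semilinear condition on their runs. From the two automata one computes, in elementary time, a value $K$ which separates the sets if any value does. For regular sets, the same holds for separation by a linear function of the counts. It is therefore decidable whether counts distinguish the skeletons of two context-free grammars. For their sentences, we show that the question is undecidable.

## I. INTRODUCTION

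García [5] describes a tree by the patterns of size $k$ which occur in it, and gives an inference algorithm for every fixed $k$. The stochastic version of the method [16] uses the number of occurrences of each pattern, as do subtree kernels [18]. In all these methods $k$ has to be supplied.

In Pattern Recognition this raises a basic question. If two classes of trees are confused for one value of $k$, will a larger value tell them apart? Trying successive values gives no answer when all of them fail.

For regular string languages, the question is decidable when patterns are only tested for presence or counted up to a threshold [13]. For trees, one can decide whether a single regular set is definable by presence of patterns [14], or by threshold or modular counting [1]. Separating two regular tree sets is decidable for piecewise testable separators [7] and undecidable for deterministic tree-walking automata [3].

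In this paper we answer the question for exact counts, over ranked alphabets.

- For two regular tree sets, or two sets accepted by Parikh tree automata, we compute a value of $k$ beyond which no separation is gained. No restriction is placed on the way the classifier uses the counts.
- For two regular tree sets, we obtain the same result for linear classifiers.
- For two context-free string languages, we prove that separability by counts is undecidable.

To our knowledge, the first result is new even for strings, where equality of counts is known as $k$-abelian equivalence [9].

As in [13], we show that one sufficiently similar pair of objects can be transformed into arbitrarily similar pairs. With exact counts on trees there is a circularity to overcome. Pumping a path duplicates the subtrees which hang from it and disturbs the counts. The pieces added to restore the counts must then be pumped in their turn. We show that these demands can be ordered and met on successive scales.

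## II. PRELIMINARIES AND NOTATION

Let $V$ be a ranked alphabet whose arities are at most $\mu$, with $\mu\ge2$. Each symbol has one arity. A symbol with several arities can be replaced by one copy for each, which shifts $k$ by at most one. Trees are finite and ordered, the root has depth $0$, and $t/x$ is the subtree of $t$ at the node $x$. Strings are regarded as unary trees with an end marker.

Let $r_k(t)$ be the part of $t$ at depth less than $k$. The *$k$-pattern* of a node $x$ is $r_k(t/x)$. The *$k$-count vector* $c_k(t)$ gives the number of nodes having each $k$-pattern. We write $t\approx_k t'$ if $c_k(t)=c_k(t')$. Two facts will be used.

**(P1)** If $t\approx_{k+1}t'$, then $t\approx_k t'$ and $r_k(t)=r_k(t')$. Indeed, $c_{k+1}$ determines linearly both the $k$-patterns of all nodes and those of the nodes other than the root. For a forest, it determines in the same way the multiset of $k$-patterns of the roots.

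**(P2)** Call a property of nodes *local of radius $\rho$* if it depends only on the neighbourhood of radius $\rho$ of the node, with its symbols and child numbers. If $t\approx_{2\rho+2}t'$, the same number of nodes have the property in both trees. Nodes of depth at least $\rho$ are counted from the $(2\rho+1)$-patterns of their ancestors at distance $\rho$, and the others from the pattern of the root.

A *tree automaton* $A=(Q,V,\Delta,F)$ has states $Q$, final states $F$ and a set $\Delta$ of transitions $q\to\sigma(q_1,\dots,q_m)$. A *run* assigns states to the nodes in accordance with $\Delta$.

A subset of $\mathbb N^d$ is *linear* if it consists of a base vector plus all nonnegative integer combinations of finitely many periods. It is *semilinear* if it is a finite union of linear sets. A *Parikh tree automaton* (cf. [10]) is a tree automaton with a semilinear set $Z\subseteq\mathbb N^\Delta$. A run is *accepting* if its root state is final and its vector of transition counts belongs to $Z$. The set of accepted trees is $T(A)$. The regular sets correspond to $Z=\mathbb N^\Delta$.

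For fixed $k$, the set $c_k(T(A))$ is effectively semilinear. It suffices to store the $k$-pattern in the state and to apply Parikh's theorem [12] and the closure properties of semilinear sets [6].

A bound is *elementary* if it is at most a tower of exponentials of fixed height.

## III. SEPARATION BY COUNTS

A *$k$-collision* of two tree sets $T_1,T_2$ is a pair $t_1\in T_1$, $t_2\in T_2$ with $t_1\approx_k t_2$. The sets are *$k$-separable* if they have no $k$-collision, that is, if some function of $c_k$ classifies all their trees correctly.

They are *linearly $k$-separable* if some affine function of $c_k$ is at least $1$ on $T_1$ and at most $-1$ on $T_2$. By (P1), both properties persist when $k$ increases.

**Example 1.** Over one binary symbol and one leaf symbol, let $T_1$ consist of the trees with all leaves at even depth, and $T_2$ of those with all leaves at odd depth. All sufficiently deep complete trees have the same root pattern and the same set of $k$-patterns, so the test vectors of [5] never separate these sets. They are $1$-separable, because the number of leaves is $1$ modulo $3$ in $T_1$ and $2$ modulo $3$ in $T_2$. □

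**Example 2.** Let $T_1$ and $T_2$ consist of the strings over $\{a,b,c\}$ which, after erasing $c$, belong to $(ab)^+$ and $(aab)^+$ respectively. Comparing the numbers of $a$'s and $b$'s separates them. Counting up to a threshold and modulo $q$ does not, for any $k$. It confuses $c^k(ac^kbc^k)^m$ with $c^k(ac^kac^kbc^k)^m$ when $m$ is a large multiple of $q$. □

**Example 3.** True and false Boolean formulas are not $k$-separable for any $k$. Let $u_b=1\wedge(1\wedge\cdots(1\wedge b))$, with $k$ conjunctions. Then $(u_0\wedge0)\vee u_1$ and $(u_1\wedge0)\vee u_0$ form a $k$-collision. □

**Theorem III.1.** *Given two Parikh tree automata $A_1,A_2$ over a ranked alphabet, one can compute in elementary time a number $K$ such that $T(A_1)$ and $T(A_2)$ are $k$-separable for some $k$ iff they are $K$-separable.*

The proof occupies Sections IV to VI.

## IV. CUTTING TWO TREES INTO THE SAME TILES

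Choose in $t$ a set of nodes, called *cuts*, which contains the root. For a given $j$, the *tile* of a cut $x$ is obtained from $t/x$ by replacing the subtree at each next cut $y$ by a *hole* labelled $r_j(t/y)$.

The following construction adapts Krieger's markers [11] and the selection of local minima [17].

**Theorem IV.1.** *For every $j\ge1$ one can compute an elementary $K>j$ with the following property. If $t_1\approx_K t_2$, both trees can be cut so that any two cuts on a branch are at least $j$ levels apart and the two multisets of tiles are equal.*

**Proof.**

a) *Periodic nodes.* Give the $i$-th child of a node $y$ the *letter* $(r_{3j+1}(t/y),i)$. The *window* $w(x)$ consists of the last $3j+1$ letters on the path from the root to $x$. Near the root, it is completed on the left from a fixed sequence of distinct new letters.

Call $x$ *periodic* if the last $3j$ letters of $w(x)$ have a period at most $j$. Call it a *break* if it is not periodic and its parent is. Both properties depend only on $w(x)$.

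Let $x,y$ be periodic, with $y$ at most $j$ levels below $x$, and let $p,p'$ be the least periods of their strings of $3j$ letters. These strings overlap in at least $2j\ge p+p'$ letters. By the theorem of Fine and Wilf [4], the overlap has period $\gcd(p,p')$. It contains a full period of each string, so $p=p'$ and the union of the strings has period $p$. In particular, every node between $x$ and $y$ is periodic.

It follows that two breaks on a branch are more than $j$ levels apart. It also follows that a periodic node has at most one periodic child, since the period determines the letter of that child. Thus the periodic nodes form disjoint maximal downward paths, called *spines*. Along a spine the letters repeat with a fixed least period $p\le j$.

b) *Primary cuts.* Order the $W$ possible windows linearly, with those of breaks first and those of periodic nodes last. The root is a *primary cut*. Another node $z$ is a primary cut if it has an ancestor $x$ at distance $2j$ such that:

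- $x$ is not periodic;
- $w(x)<w(x')$ for every other node $x'$ within distance $j$ of $x$ on the path from the root to $z$.

Two primary cuts on a branch are more than $j$ levels apart. By a), every node exactly $2j$ levels below a break is a primary cut.

On a downward path without primary cuts, every node at distance greater than $j(W+2)$ from both ends is periodic. Otherwise, start from such a nonperiodic node and move, while possible, to a node of the path within distance $j$ which has a smaller window. After fewer than $W$ moves we stop at a nonperiodic node $x$. No other node of the path within distance $j$ has the same window, since that would make $x$ periodic. Hence the node of the path $2j$ levels below $x$ is a primary cut, a contradiction.

c) *Secondary cuts.* A spine $y_0,\dots,y_L$ of period $p$ is *long* if $L\ge9j^3$. The windows of $y_1,\dots,y_L$ run cyclically through $p$ distinct values. The least of them is the *type* of the spine.

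Let $u$ be the first node of index at least $3j$ having this window, and let $v$ be the last node having it. Their distance is $pN$, with $N\ge4j^2$. We can write

$$N=\alpha j+\beta(j+1),\qquad \alpha\ge0,$$

both with $\beta=N\bmod j$ and with $\beta=(N\bmod j)+j$. Put *secondary cuts* at $u$, at $v$ and between them, so as to form $\alpha$ segments of length $pj$ and $\beta$ of length $p(j+1)$.

Fix a type. By (P2), the number $s$ of long spines of this type is the same in $t_1$ and $t_2$, and so is the sum of their values $N$. With the first choice of $\beta$ everywhere, the two sums of the $\beta$'s are congruent modulo $j$ and differ by at most $sj$. Using the second choice on some spines of one tree makes these sums equal. The sums of the $\alpha$'s are then equal too.

d) *The tiles.* Let $y$ have index at least $3j$ on a spine. A node at most $j$ levels above $y$, or at most $2j$ levels below it, has its ancestor at distance $2j$ on this spine. Such a node is not a primary cut. If it is a secondary cut, it lies on the same spine. Together with b), this gives the required distance between cuts.

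Consider the tile between two consecutive secondary cuts of a spine. Its other holes are exactly the nodes $2j$ levels below the breaks which hang from this segment. The tile, including the labels of its holes, is therefore determined by the letters of the segment, and hence by its type and length. By c), these tiles form the same multiset in both trees.

Every other tile starts at a primary cut or at a node $v$, and its holes are primary cuts or nodes $u$. These nodes are defined by local properties. By b) and c), the tile has depth $O(jW+j^3)$. Being the root of a given tile of this kind is thus a local property, and (P2) applies.

All the radii used are $O(jW+j^3)$, which gives $K$. □

## V. NETWORKS

Fix $A_1,A_2$, and let $\Pi=Q_1\times Q_2$ and $R=2|\Pi|$.

A *link* is a tree with unlabelled holes and with a pair of $\Pi$ at every node. At the nodes which are not holes, the $i$-th components must follow the transitions of $A_i$.

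A *network* consists of:

- a finite family of links;
- a set of *sockets*, formed by the holes of the links and one *initial socket* carrying a pair of $F_1\times F_2$;
- two bijections $f_1,f_2$ from sockets to links, such that $s$ and the root of $f_i(s)$ have the same $i$-th state.

On *side* $i$, the link $f_i(s)$ is plugged into $s$. The network is *connected* if, on each side, every link is reachable from the initial socket. It has *depth $k$* if no link has a hole at depth less than $k$ and $r_k(f_1(s))=r_k(f_2(s))$ for every socket $s$. Here $r_k$ refers to symbols only.

The *weight* of a network is the vector counting the transitions of $A_1$ and of $A_2$ in its links. The weight of a pair of runs is defined likewise. A weight is *admissible* if it belongs to $Z_1\times Z_2$.

**Lemma V.1.** *A connected network of depth $k$ and admissible weight yields a $k$-collision with accepting runs of that weight.*

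**Proof.** Side $i$ assembles all the links into a tree with an accepting run of $A_i$. The $k$-pattern of a node is determined by its link and by the first $k$ levels of the links plugged into that link. These are the same on both sides. □

The cycles $(\lambda_1,\dots,\lambda_r)$ of the permutation $\theta=f_2f_1^{-1}$ are the *junctions* of the network. If $(p_l,q_l)$ is the root pair of $\lambda_l$, the socket $f_1^{-1}(\lambda_l)=f_2^{-1}(\lambda_{l+1})$ carries the pair $(p_l,q_{l+1})$, with indices modulo $r$. We call these the *entrance pairs* of the junction. In a network of depth $k$, the links of a junction share their first $k$ levels.

**Theorem V.2.** *Let $j,K$ be as in Theorem IV.1. A $K$-collision with accepting runs yields a connected network of depth $j$ and of the same weight, whose junctions have at most $R$ links.*

**Proof.** Match equal tiles of the two trees. Each matched pair, with its two runs, is a link. The trees themselves define $f_1$ and $f_2$. The network is connected, and it has depth $j$ by the labels of the holes and (P1).

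Among the connected networks of depth $j$ with these links and sockets, take one with the greatest number of junctions. Suppose that a junction has more than $R$ links. Three of them, $a,b,c$, have the same root pair. For any permutation $\alpha$ of these three links, replacing $f_i$ by $\alpha f_i$ gives a network of depth $j$. We use the two kinds of swap of [1].

If two of the three links are incomparable on some side, transposing them exchanges two disjoint subtrees. This preserves connectedness and splits the cycle of $\theta$, a contradiction.

Otherwise, on each side $i$ the three links lie on one branch. Exchanging the two consecutive contexts which they delimit preserves connectedness, and corresponds to a 3-cycle $\alpha_i$. Let $\gamma$ be the 3-cycle by which $\theta$ first returns to $\{a,b,c\}$. Making the exchange on side 1, on side 2 or on both changes $\gamma$ into

$$\gamma\alpha_1^{-1},\qquad \alpha_2\gamma,\qquad \alpha_2\gamma\alpha_1^{-1}.$$

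If neither of the first two is the identity, then $\alpha_1^{-1}=\alpha_2=\gamma$ and the third is. One choice therefore splits the junction into three, again a contradiction. □

## VI. INCREASING THE DEPTH

We describe junctions by a grammar whose nonterminals are the tuples of $1$ to $R$ pairs. It has three kinds of rules:

- *joint rules* $X\to\sigma(X_1,\dots,X_m)$, where all tuples have the same length and every coordinate follows transitions of both automata;
- *splitting rules* $(\pi_1,\dots,\pi_r)\to(\pi_1)\cdots(\pi_r)$, for $r\ge2$;
- *hole rules*, which turn $(\pi)$ into a hole carrying $\pi$.

Let $n$ be the number of rules. A derivation tree from an $r$-tuple describes $r$ links. A junction of at most $R$ links, in a network of depth $j$, has a derivation which uses only joint rules at depths less than $j$.

A *loop* is a nonempty derivation context from a nonterminal to itself. Inserting or removing a loop leaves every hole outside it in its own link. We also use the following standard observation.

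**(P3)** Let $O$ be a multiset of nonterminals. Suppose that, in a multiset of rules, the left sides are exactly $O$ together with the nonterminals of the right sides. Then the rules can be arranged into complete derivations from the members of $O$ and some loops. To see this, match equal nonterminals arbitrarily. Each component is either a tree rooted in $O$ or has exactly one cycle, which we cut.

A set $B$ of joint rules is *closed* if every nonterminal on a right side of $B$ is also on a left side of $B$. A nonterminal $X$ is *recurrent* for $B$ if a nonempty partial derivation using $B$ leads from $X$ to an occurrence of $X$.

A *top* is a partial derivation using joint rules. Its unexpanded leaves, called *gates*, carry labels $(X,B)$, where $B$ is closed and the nonterminal $X$ of the gate is recurrent for $B$. Complete derivations attached to the gates are called *bottoms*.

**Lemma VI.1.** *For every $C\ge1$ one can compute an elementary $j$ with the following property. Every junction of at most $R$ links in a network of depth $j$ has a derivation formed by a top and bottoms, where all gates carry the same set $B$. Each rule of $B$ occurs in the bottoms at least $C$ times the number of gates.*

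**Proof.** Put
$$b=n\mu^{n+1},\qquad c=(C+1)b,\qquad h=c^{n+1},\qquad j=h+n+1.$$
Take a derivation with only joint rules at depths less than $j$. For $0\le i\le n+1$, let $B_i$ be the set of rules used at least $c^{n+1-i}$ times at depths less than $h+i$. These sets increase, so $B_i=B_{i+1}$ for some $i\le n$. Call this set $B$, and put $s=c^{n-i}$.

A nonterminal on a right side of $B$ occurs at least $cs\ge ns$ times at depths less than $h+i+1$. One of its rules is used there at least $s$ times. Hence $B$ is closed.

Let the top consist of the nodes having no proper ancestor with a recurrent nonterminal. Its gates are those of its nodes whose nonterminal is recurrent.

The $n$ nearest proper ancestors of a node of the top cannot all use rules of $B$, since a nonterminal would then repeat and be recurrent. Thus every node of the top of depth at most $h$ lies at most $n$ levels below the root, or below a node of depth less than $h$ using a rule outside $B$. There are at most $n(s-1)$ nodes of the latter kind. The top therefore has at most $bs<h$ nodes of depth at most $h$.

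Consequently the top does not reach depth $h$, uses only joint rules, and has at most $bs$ nodes. Each rule of $B$ occurs at least $cs-bs=Cbs$ times in the bottoms. □

The size of these tops depends on $C$. We remove this dependence by moving loops, as in the proof of Parikh's theorem. Call a top *small* if its depth is at most $n(2nR^2+1)$. The set of small tops is finite and depends only on the automata.

**Lemma VI.2.** *Consider a connected network whose junctions have at most $R$ links and are given by tops and bottoms. It can be changed so that, except in at most $n$ special junctions, all tops are small. Connectedness, the weight, and the multisets of gate labels and of bottoms are preserved. The depth need not be.*

**Proof.** For each nonterminal $X$ which occurs in a top at a node other than a gate, fix one such node $d_X$. The junctions containing these nodes are *special*. On each side, mark the holes on the paths from the initial socket to the links of special junctions. There are at most $2nR$ paths, each using at most one hole of a link. Hence each junction has at most $2nR^2$ marked holes.

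Suppose that the top of a nonspecial junction is not small. One of its branches contains $2nR^2+1$ consecutive segments of $n$ edges which avoid the gates. For one segment, the context it delimits, including the side subtrees, has no marked hole. A nonterminal $X$ repeats on this segment. Remove the resulting loop and insert it at $d_X$. Its gates, bottoms and holes move with it, and $f_1,f_2$ are unchanged.

No marked hole has moved, so the special links remain reachable on both sides. Going upwards from any other link, we follow the old path until we reach the initial socket or a moved hole. A moved hole belongs to a special link. The network is therefore still connected.

The nonspecial junctions have decreased in size, so repetition ends. □

The next lemma resolves the circularity described in the Introduction.

**Lemma VI.3.** *Let $Ex=\beta$ be an integer linear system, and let finitely many pairs $(u,v)$ of linear forms with nonnegative integer coefficients be given. One can compute an elementary $C\ge1$ with the following property. If $x\in\mathbb N^d$ is a solution with $u(x)\ge Cv(x)$ for all the pairs, then for every $\tau$ there is $z\in\mathbb N^d$ such that*

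$$Ez=0,\qquad \operatorname{supp}z\subseteq\operatorname{supp}x,\qquad u(z)\ge\tau\,v(x+z)\ \text{ for all the pairs.}$$

**Proof.** A minimal nonzero solution in natural numbers of a homogeneous system of $m$ equations has coordinate sum at most $(1+a)^m$, where $a$ is the greatest sum of absolute values in a row [15]. Adding a variable which multiplies $\beta$ gives a corresponding bound for the minimal solutions of $Ex=\beta$. Choose $C$ greater, for every $u$, than the sum of $u$ over all the minimal solutions of both kinds.

Write $x=\sum_{l\ge0}a_lp_l$. Here $p_0$ is a minimal solution of $Ex=\beta$ and $a_0=1$. The other $p_l$ are distinct minimal nonzero homogeneous solutions, with integers $a_l\ge1$. For a large integer $M$, put

$$z=\sum_{l\ge1}M^{a_l}p_l .$$

The first two conditions hold. Fix a pair $(u,v)$. If $v(x)=0$, then $v(x+z)=0$. Otherwise, let $a^*$ be the greatest $a_l$ with $v(p_l)>0$. Some $l$ has $u(p_l)>0$ and $a_l>a^*$, since otherwise $u(x)<Ca^*\le Cv(x)$. This $l$ is not $0$. Hence $u(z)\ge M^{a^*+1}$, whereas $v(x+z)=O(M^{a^*})$. □

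Theorem III.1 follows from the case $\varphi=\psi=0$ of the next result. The general case will be used for linear separation.

**Theorem VI.4.** *Let $A_1,A_2$ be Parikh tree automata over a ranked alphabet, and let $\varphi,\psi$ be linear forms on weights with nonnegative integer coefficients. One can compute in elementary time numbers $K,C$ with the following property. If some $K$-collision has accepting runs with $\varphi\ge C\psi$, then for all $k,\tau$ some $k$-collision has accepting runs with $\varphi\ge\tau\psi$.*

**Proof.**

a) *The linear systems.* We introduce two tokens $X^\uparrow,X^\downarrow$ for each nonterminal and one token for each pair. They are consumed and produced by the following finitely many *items*.

| Item | Consumes | Produces |
|---|---|---|
| small top | the entrance pairs of its root tuple | $X^\downarrow$ for each gate $(X,B)$ |
| upper copy of a joint rule for $X$ | $X^\uparrow$ | its right-side nonterminals, with $\uparrow$ |
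| gate $(X,B)$ | $X^\uparrow$ | $X^\downarrow$ |
| lower copy of a joint or splitting rule for $X$ | $X^\downarrow$ | its right-side nonterminals, with $\downarrow$ |
| lower copy of the hole rule for $(\pi)$ | $(\pi)^\downarrow$ | $\pi$ |

A network of the form given by Lemma VI.2 defines a vector $x$ of item counts. A nonspecial top counts as one item. A special top counts as its upper rules and its gates. The bottoms count as lower rules. The weight is a linear function of $x$.

Production and consumption balance, except for the initial socket and for the roots and entrance pairs of the special junctions. Thus, for each token, they differ by at most $nR+1$.

An admissible weight belongs to one of the linear components of $Z_1\times Z_2$. We express this by equations, adjoining the coefficients of the periods to $x$. Then $x$ solves one of finitely many systems $Ex=\beta$, all computable from the automata.

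Let $u_e$ count the lower copies of the rule $e$. Let $v_B$ count all gates carrying $B$, including those of small tops. Apply Lemma VI.3 to each system, with the pair $(\varphi,\psi)$ and the pairs $(u_e,v_B)$ for $e\in B$. Let $C$ be the greatest constant obtained. Take $j$ from Lemma VI.1 and then $K$ from Theorem IV.1. This composes a fixed number of elementary bounds.

b) *The additional items.* Take a $K$-collision with $\varphi\ge C\psi$. Apply Theorem V.2, Lemma VI.1 and Lemma VI.2. We obtain a connected network, called *old*, whose vector $x$ satisfies $u_e(x)\ge Cv_B(x)$ whenever $e\in B$.

Fix $k$ and $\tau$. For every gate label $(X,B)$ choose a *spacer*. This is a partial derivation from $X$ using $B$, whose unexpanded leaves all have depth at least $k$ and include a distinguished leaf $X$. To obtain it, repeat $k$ times a path from $X$ to $X$, and expand the other leaves using the closedness of $B$.

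By Lemma VI.3 there is $z$, with $Ez=0$ and support contained in that of $x$, such that:

- $z$ contains enough lower rules to build one spacer for every gate counted in $x+z$;
- $\varphi(x+z)\ge\tau\psi(x+z)$.

c) *Placing the items.* The upper rules and gate items of $z$ balance on the tokens $X^\uparrow$. By (P3), they form loops whose side branches end in gates or in leaves. Every upper rule of $z$ occurs in an old special top, so these loops can be inserted into the special tops. For each small top counted in $z$, start a *new* junction with that top.

Attach its spacer to every gate, using lower rules of $z$. At an old gate, attach the old bottom to the distinguished leaf of the spacer.

Since $z$ balances on the tokens $X^\downarrow$, its unused lower rules satisfy (P3), with $O$ the multiset of leaves still unexpanded. They form complete derivations for these leaves and some loops. Every lower rule of $z$ occurs in an old bottom, so these loops can be inserted into the old bottoms.

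All the items of $x+z$ have now been used. Since $z$ balances on pairs, the new holes can be matched with the entrance pairs of the new junctions. If the hole $s$ is matched with the pair $(p_l,q_{l+1})$ of $(\lambda_1,\dots,\lambda_r)$, put $f_1(s)=\lambda_l$ and $f_2(s)=\lambda_{l+1}$.

Every splitting rule and every hole rule lies below a spacer, so the resulting network has depth $k$. Its weight is admissible because $E(x+z)=\beta$.

d) *Connectedness.* Old holes remain in their old links, so every old link is reachable on both sides. Every new link has an old *twin* with the same root pair and the same first $k$ levels. Indeed, its top is also the top of an old nonspecial junction, and both have received the same spacers.

Suppose that some link is unreachable on side $i$. Going upwards from it, we enter a cycle of new links. Let $\lambda$ be on this cycle, and exchange on side $i$ the sockets of $\lambda$ and of its twin. This opens the cycle and inserts it just above the twin, so the set of reachable links grows. The weight, the depth and the other side are unaffected.

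Repeating this on both sides gives a connected network. Lemma V.1 completes the proof. □

## VII. DECISION ALGORITHM AND CONSEQUENCES

Theorem III.1 gives the algorithm of Fig. 1.

> **INPUT** Parikh tree automata $A_1,A_2$ over a ranked alphabet
>
> **OUTPUT** the least separating $k$ with a classifier, or "inseparable"
>
> $K:=$ the number given by Theorem III.1
>
> **for** $k:=1$ **to** $K$
>
> &emsp; $S_1:=c_k(T(A_1))$; $S_2:=c_k(T(A_2))$
>
> &emsp; **if** $S_1\cap S_2=\emptyset$, **return** $k$ and the rule "class 1 iff $c_k(t)\in S_1$"
>
> **return** "inseparable"

*Fig. 1. Decision algorithm*

**Theorem VII.1.** *The algorithm is correct and runs in elementary time. For the same inputs, it also decides:*

*a) whether the sets are separated by the counts of neighbourhoods of some radius, that is, by a Hanf-local property [8];*

*b) when both sets are closed under permuting children, whether they are separated by the counts of unordered $k$-patterns for some $k$.*

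**Proof.** Correctness follows from Theorem III.1. The operations on semilinear sets take elementary time.

a) Neighbourhoods of radius $k$ determine $k$-patterns. The converse comparison is (P2).

b) An ordered collision is also an unordered one. Conversely, order the unordered $k$-patterns linearly for every $k$, comparing $(k+1)$-patterns first by their truncations. This orders the finite unordered trees. Sort the children of every node in this order. By induction on $k$, the ordered $k$-pattern of a node is then determined by its unordered one. An unordered collision thus becomes an ordered one. □

**Theorem VII.2.** *Given automata for two regular tree sets $T_1,T_2$ over a ranked alphabet, one can compute in elementary time a number $K$ such that the sets are linearly $k$-separable for some $k$ iff they are linearly $K$-separable. This property is decidable.*

**Proof.** We may assume that both sets are nonempty. Encode lists of trees by means of a new binary symbol and a new end symbol. Let $A_i'$ accept all lists, its run declaring each entry *good* or *extra*. Good entries must belong to $T_i$, and extra entries are arbitrary.

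Let $\varphi$ count the good entries of the first list. Let $\psi$ count the two end symbols and the nodes of the extra entries of both lists. Take $K,C$ from Theorem VI.4.

Suppose that $T_1,T_2$ are not linearly $K$-separable. Then the convex hulls of $c_K(T_1)$ and $c_K(T_2)$ are at distance zero. Given $\eta>0$, there are therefore arbitrarily large $N$, and $N$ trees from each set (repetitions allowed), whose total count vectors differ by a vector $\delta$ with $\|\delta\|\le\eta N$.

Fix a basis of the lattice generated by the vectors $c_K(t)$ of all trees. Each basis vector is a fixed integer combination of such vectors. Hence $\delta$ can be cancelled by adding to the two lists extra entries of total size $O(\|\delta\|)$.

By (P1), the entries of the two lists now have the same multiset of root $(K-1)$-patterns. Arrange them in the same order of these patterns. The lists form a $K$-collision with $\varphi=N$ and $\psi=2+O(\eta N)$. For small $\eta$ and large $N$, we have $\varphi\ge C\psi$.

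For all $k,\tau$, Theorem VI.4 now gives a $k$-collision of lists with $\varphi\ge\tau\psi$. Suppose that an affine function $e$ of $c_k$ separates $T_1$ from $T_2$. The two lists have equally many entries, with the same total count vector, so the two sums of $e$ are equal. Good entries contribute at least $\varphi$ to their difference. Extra entries contribute $O(\psi)$ in absolute value, with a constant depending only on $e$. Since $\psi>0$, this is impossible for large $\tau$.

Finally, linear $K$-separability is a finite system of linear inequalities on the bases and periods of $c_K(T_1)$ and $c_K(T_2)$. □

The skeletons of a context-free grammar, that is, its derivation trees with the nonterminal names erased, form a regular tree set. Both theorems therefore apply to them. Without the structural information the situation changes, as it does for threshold counting [13].

**Theorem VII.3.** *It is undecidable whether two context-free string languages are $k$-separable for some $k$.*

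**Proof.** It is undecidable whether a finite set of Wang dominoes covers the plane [2]. A *row* is a nonempty string of horizontally matching dominoes. Write $\tilde v$ for the reversal of a row $v$, in a disjoint copy of the alphabet. Consider the strings formed by a prefix in $d^*$ and one or more blocks

$$a\,u\,b\;c^*\;\tilde v\,\#\;d^*,$$

where $a,b\in\{0,1\}$ and $u,v$ are rows of equal length. In $L_1$, every block has $a=b$ and $v$ fits on top of $u$. In $L_2$, every block has $a\ne b$ and $u$ fits on top of $v$. Both languages are context-free.

Suppose that the plane can be covered. For each $k$ there is a cyclic sequence $w_1,\dots,w_{2m}$ of rows of length $k$, each fitting on top of the preceding one. Use $(u,v)=(w_{2i-1},w_{2i})$ in the first string and $(u,v)=(w_{2i+1},w_{2i})$ in the second. Write each block twice, with $a=0$ and with $a=1$, and give all paddings length $k$. No $k$-pattern meets two rows or both marks $a,b$. The strings therefore form a $k$-collision.

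Conversely, take a $k$-collision with $k\ge3$. No factor $aub$ is common to the two strings, so all rows have length at least $k-1$. The strings have the same set $U$ of prefixes of length $k-1$ of the rows $u$, which are read after a mark. They also have the same set $U'$ of such prefixes of the rows $v$, which are read before $\#$.

By the first string, every member of $U$ has a member of $U'$ fitting on top. By the second, every member of $U'$ has a member of $U$ fitting on top. Hence a square of side $k-1$ can be covered. If this holds for all $k$, compactness gives a covering of the plane. □

## VIII. CONCLUSION

Place, van Rooijen and Zeitoun [13] bound the size of the patterns needed to separate two regular string languages by threshold counting. Benedikt and Segoufin [1], and Place and Segoufin [14], decide local definability for a single regular tree set. We have obtained a bound for the separation of two regular sets of ranked trees by exact counts. As Example 2 shows, such counts distinguish regular sets which threshold and modular counting cannot.

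The value $K$ is elementary but far too large for practical use, and we do not claim that it is optimal. The complexity of the problem remains open, as does its extension to trees of unbounded arity.
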